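\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newcommand{\bff}{\mathbf{f}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\title{One-vs-Each Made Exact: Softmax Sampling Takes\\ $(3/2+o(1))K$ Adaptive Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The one-vs-each bound states that a softmax probability over $K$ classes is at least a product of $K-1$ pairwise probabilities. We determine, to first order, how many pairwise comparisons it takes to obtain the softmax itself. The scores are arbitrary and hidden, pairs are chosen adaptively, each comparison has an independent Bradley--Terry outcome, and cost is the expected number of comparisons under the worst-case scores. We prove that an exact softmax sample costs $(3/2+o(1))K$, and that allowing a vanishing total variation error does not lower the constant. At a fixed inverse temperature $\beta>1$ an exact sample costs $(\lceil\beta\rceil+o(1))K$, while a sample with slowly vanishing error costs $(1+o(1))K$. For $0<\beta<1$ no exact sampler has finite cost.
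\end{abstract}

\section{Introduction}

Given scores $\bff=(f_1,\ldots,f_K)\in\Real^K$, the softmax distribution at inverse temperature $\beta>0$ gives class $k$ the probability
\begin{equation}
p_k=\frac{e^{\beta f_k}}{\sum_{m=1}^K e^{\beta f_m}}.
\label{eq:softmax}
\end{equation}
The standard case is $\beta=1$. Conditioning it on a pair $\{k,m\}$ gives the probability $\sigma(f_k-f_m)$ that $k$ beats $m$ in the model of \citet{bradley1952}, where $\sigma$ is the sigmoid function. These pairwise probabilities involve no sum over classes. When the scores are the latent utilities of a judge or a consumer, pairwise outcomes may also be all that one can observe. \citet{titsias2016} connected the two objects through the one-vs-each bound
\begin{equation}
p_k\ \geq\ \prod_{m\neq k}\sigma(f_k-f_m)\qquad(\beta=1).
\label{eq:ove}
\end{equation}
It is used in place of the softmax in large scale training and in Bayesian classification \citep{snell2021}. It can be exponentially loose: with equal scores its two sides are $1/K$ and $2^{1-K}$.

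The right side of \eqref{eq:ove} is the probability that $k$ wins $K-1$ particular games. We ask how many games it takes to close the gap, that is, to run a tournament whose champion has exactly the law \eqref{eq:softmax} for all scores. The table gives the leading term of the optimal worst-case expected number of games, when pairs are chosen adaptively and $\beta$ is fixed. Theorem~\ref{thm:main} is the precise statement.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $0<\beta<1$ & $\beta=1$ & $\beta>1$\\
\midrule
exact & infinite & $3K/2$ & $\lceil\beta\rceil K$\\
slowly vanishing error & $\Omega(K^{1/\beta})$ & $3K/2$ & $K$\\
\bottomrule
\end{tabular}
\end{center}
So the exact softmax needs only half as many games again as the bound \eqref{eq:ove}, and at $\beta=1$ exactness is free to first order. The extra half is due to dominant classes. We also give a tournament that is exact for all scores at $\beta=1$ and plays $(1+o(1))K$ games on average whenever $\max_kp_k\to0$. The constructions rest on a way of discarding almost all classes at a price of about one game each, and then removing the resulting bias exactly.

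The closest earlier work is that of \citet{fotakis2022}, who posed the problem of perfect sampling from pairwise comparisons. Their pairs arrive at random from a fixed distribution with Laplacian gap $\lambda$, and compared classes have bounded weight ratio. They use $\tilde O(K^2/\lambda)$ comparisons. Our model allows the pairs to be chosen but assumes nothing about the weights. In this adaptive model \citet{chierichetti2026} learn the choice probabilities of all subsets to error $\varepsilon$ from an optimal $O(K\log K/\varepsilon^2)$ comparisons, which yields an approximate sampler. Knockout methods find an approximately best class in $O(K)$ comparisons \citep{falahatgar2017}, but do not control the law of the winner. Exact simulation from coins of unknown bias is the subject of Bernoulli factories \citep{keane1994,dughmi2017,morina2022}, and we credit the factories that we borrow where they appear. Exact changes of temperature have been studied when samples from the whole distribution are available \citep{shao2025,powering2027}.

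\section{Tournaments for the softmax}

We first state the main theorem (Section~\ref{sec:model}) and prove its lower bounds (Section~\ref{sec:lower}). We then give a sampler of linear cost with an unspecified constant (Section~\ref{sec:linear}), which the optimal tournaments use as a subroutine.

\subsection{The model and the main theorem}\label{sec:model}

In a \emph{game} between distinct classes $k$ and $m$, class $k$ wins with probability $\sigma(f_k-f_m)$, independently of the past. Games do not depend on $\beta$. A \emph{tournament} is a randomized procedure that does not see $\bff$, chooses each game in the light of earlier results, and for every $\bff$ halts almost surely and returns a class. Let $T$ be the number of games played. The \emph{cost} of the tournament is $\sup_{\bff}\E_{\bff}T$. Its \emph{error} is the supremum over $\bff$ of the total variation distance between its output and \eqref{eq:softmax}. It is \emph{exact} if the error is zero. We write $C_\beta(K,\varepsilon)$ for the infimum of the cost over tournaments with error at most $\varepsilon$.

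\begin{thm}\label{thm:main}
Fix $\beta>0$. The following hold for $K\geq2$ and $0\leq\varepsilon\leq1$, with asymptotic notation referring to $K\to\infty$.
\begin{enumerate}
\item[(i)] If $\beta=1$, then $C_1(K,0)=(\frac32+o(1))K$ and $C_1(K,\varepsilon)\geq(\frac32-4\sqrt\varepsilon)K-O(\sqrt K)$.
\item[(ii)] If $\beta>1$, then $C_\beta(K,0)=(\lceil\beta\rceil+o(1))K$ and $C_\beta(K,\varepsilon)\geq(1-\varepsilon)K-O(\sqrt K)$. There is a sequence $\varepsilon_K\to0$ with $C_\beta(K,\varepsilon_K)=(1+o(1))K$.
\item[(iii)] If $\beta<1$, then $C_\beta(K,0)=\infty$ and $C_\beta(K,\varepsilon)\geq(\frac12-2\varepsilon)(K-1)^{1/\beta}$.
\end{enumerate}
\end{thm}

A \emph{transcript} $t$ lists the games played, their results and the output. Its probability is a product of sigmoids times a factor $c_t\geq0$ that accounts for the tournament's own choices and does not depend on $\bff$. An exact tournament therefore gives the identity
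\begin{equation}
p_k=\sum_{t\text{ with output }k}c_t\prod_{(i\text{ beats }j)\in t}\sigma(f_i-f_j).
\label{eq:series}
\end{equation}
By part (i), the inequality \eqref{eq:ove} can be replaced by an equality of this form whose products have, on average over all transcripts, at most $(3/2+o(1))K$ factors.

\subsection{Lower bounds}\label{sec:lower}

The next two propositions contain all the lower bounds of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:cert}
An exact tournament plays at least $\lceil\beta\rceil(K-1)$ games almost surely.
\end{prop}
\begin{proof}
Take a transcript with output $k$ and $c_t>0$, and suppose that class $m\neq k$ loses $d$ games in it. Let $f_m\to\infty$ with the other scores fixed. The corresponding term of \eqref{eq:series} has order $e^{-df_m}$, while $p_k$ has order $e^{-\beta f_m}$. Hence $d\geq\lceil\beta\rceil$. Each game has only one loser.
\end{proof}

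The constant $3/2$ comes from hiding one very strong class among equal ones. Finding it takes about $K/2$ games. It must then play about $K$ games in order to lose as often as the softmax requires.

\begin{prop}\label{prop:lower}
A tournament with error at most $\varepsilon$ and finite cost $C$ satisfies:
\begin{enumerate}
\item[(a)] $C\geq x\big(\frac{K-1}{x^\beta+K-1}-2\varepsilon\big)$ for every $x>0$;
\item[(b)] $C\geq(1-\varepsilon)K-O(\sqrt K)$;
\item[(c)] $C\geq(\frac32-4\sqrt\varepsilon)K-O(\sqrt K)$ if $\beta=1$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $P_{j,x}$ be the law of the tournament when $f_j=\log x$ and the other scores are zero. Let $P_j$ be its law when $j$ wins every game and all other games are fair. Since $\E_{j,x}\min(T,t)\to\E_j\min(T,t)$ as $x\to\infty$ for each $t$, we have $\E_jT\leq C$.

Let $T_j$ count the games of class $j$. The laws $P_{j,x}$ and $P_j$ can be coupled to agree until the first defeat of $j$, so their total variation distance is at most $\E_jT_j/(1+x)$. Letting $x\to\infty$ gives $P_j(\text{output}\neq j)\leq\varepsilon$. Comparing the probabilities of the same event at finite $x$ now gives
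\begin{equation}
\E_jT_j\ \geq\ x\Big(\frac{K-1}{x^\beta+K-1}-2\varepsilon\Big),
\label{eq:needle}
\end{equation}
which proves (a).

Put $d=\lceil\frac12\log_2K\rceil$. Let $\tau_j$ be the time of the $d$-th game of $j$, or $T$ if there is no such game. Define $L_j(t)$ to start at $1$, to double when $j$ wins, to drop to $0$ when $j$ loses, and to stay constant after $\tau_j$. Under the law $P_0$ with all scores equal, $L_j$ is a martingale, and it is the likelihood ratio of $P_j$ to $P_0$ up to time $\min(t,\tau_j)$. At most $\min(t,T)$ of the numbers $L_j(t)$ vanish, and the rest are at least $1$. Since $\E_0\sum_j(L_j(t)-1)=0$,
\[
(2^d-1)\sum_jP_0\big(L_j(t)=2^d\big)\leq\E_0\min(t,T).
\]
If $\tau_j\leq t$, then $j$ has played $d$ games by time $t$, or $j$ was returned after fewer than $d$ games of its own, or another class was returned. Under $P_j$ these events have probability at most $2^dP_0(L_j(t)=2^d)$, $2^dP_0(\text{output}=j)$ and $\varepsilon$ respectively. Hence
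\begin{equation}
\sum_jP_j(\tau_j\leq t)\leq\frac{2^d}{2^d-1}\,\E_0\min(t,T)+2^d+\varepsilon K.
\label{eq:search}
\end{equation}
Letting $t\to\infty$ proves (b).

Using $\min(t,T)\leq t$ and summing \eqref{eq:search} over $0\leq t<K$ gives $\frac1K\sum_j\E_j\tau_j\geq(\frac12-\varepsilon)K-O(\sqrt K)$. For $\beta=1$, take $x=(K-1)/\mu$ in \eqref{eq:needle}. This gives $\E_jT_j\geq(K-1)(1-\mu-2\varepsilon/\mu)$ for all $\mu>0$, and so $\E_jT_j\geq(K-1)(1-3\sqrt\varepsilon)$. Since $T\geq\tau_j+T_j-d$, averaging over $j$ proves (c).
\end{proof}

Part (iii) of the theorem follows from (a) by taking $x\to\infty$ and $x=(K-1)^{1/\beta}$.

\subsection{A sampler of linear cost}\label{sec:linear}

From here until Section~\ref{sec:temp} we take $\beta=1$. A \emph{player} is a copy of a class, and a copy of $k$ has weight $w_k\propto e^{f_k}$. A game between copies of one class is a fair coin toss. A \emph{pool} is a finite set of players, and $w(A)$ is the total weight of a set $A$. A \emph{draw} from a pool is a player chosen with probability proportional to its weight. We often use the following fact. If a procedure either fails or returns a player, with probabilities proportional to the weights, then replacing a failure by an independent draw gives an exact draw. The expected costs of repeated trials are computed by Wald's identity.

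Weights can be multiplied by known numbers $\alpha,\alpha'>0$ using the two-coin method of \citet{goncalves2017}. Given players of weights $w$ and $w'$, nominate one of them with odds $\alpha:\alpha'$ and play a game. Repeat until the nominee wins. The winner of this \emph{handicap match} has odds $\alpha w:\alpha'w'$, and the expected number of games is
\begin{equation}
\frac{(\alpha+\alpha')(w+w')}{\alpha w+\alpha'w'}\ \leq\ \frac{\alpha+\alpha'}{\min(\alpha,\alpha')}.
\label{eq:handicap}
\end{equation}

\begin{prop}\label{prop:linear}
An exact draw from any pool of $n$ players can be made with $O(n)$ games in expectation, uniformly in the weights.
\end{prop}
\begin{proof}
Let $p$ be the target law. We repeat a trial with three stages until it returns a player.

First run $n$ steps of the chain of \citet{barker1965}: a uniformly chosen player challenges the current holder, and the winner becomes the holder. This chain has stationary law $p$, and it moves from any state to $m$ with probability at least $p_m/n$. So the law of the last holder $z$ is at least $(1-(1-1/n)^n)p\geq p/2$. The players with $p_m<1/(2n)$ have total mass below $1/2$. Thus $X=1/p_z\leq2n$ with probability at least $1/4$.

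Next let every player, including $z$, play against $z$ until $z$ wins. Count the defeats of $z$, stopping early if the count reaches $48n$, and let $h$ be the larger of the count and $1$. Put $x_m=w_m/w_z$. The untruncated count has mean $\sum_mx_m=X\geq1$ and variance $\sum_mx_m(1+x_m)\leq2X^2$. By the Paley--Zygmund and Markov inequalities it lies in $[X/2,24X]$ with probability at least $\frac1{12}-\frac1{24}$. Hence $X/h\in[\frac1{24},2]$ with probability at least $1/96$.

Finally let every player have one handicap match against $z$, with the weight of $z$ multiplied by $h$. Abandon the trial as soon as two players have won. If exactly one wins, return it. Player $y$ is returned with probability $(x_y/h)\prod_m(1+x_m/h)^{-1}$, which is the softmax bound of \citet{bouchard2007}. This is proportional to $w_y$, and its sum over $y$ is at least $(X/h)e^{-X/h}$. So a trial succeeds with probability bounded away from zero.

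The first two stages use at most $50n$ games. By \eqref{eq:handicap} the match of player $m$ costs at most $2+(1+h)P(m\text{ wins})$. There are at most two wins, so the last stage costs at most $2n+2(1+h)=O(n)$.
\end{proof}

A \emph{fresh draw} will mean an independent run of this sampler.

\section{Discarding classes at one game each}

Fix a class, called the \emph{pivot}, and scale the weights so that it has weight $1$. Extra copies of the pivot are called \emph{ghosts}. This section replaces a large pool by one that consists almost entirely of ghosts (Section~\ref{sec:block}), shows that the replacement can be undone exactly (Section~\ref{sec:lift}), and draws from the new pool (Section~\ref{sec:race}). Exactness never depends on the choice of pivot.

\subsection{Screening a block}\label{sec:block}

A handicap match against a large multiple of the pivot costs about two games when the opponent has weight $1$. To reach one game per class we let classes eliminate each other.

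\begin{prop}\label{prop:block}
Let $A$ be a set of at most $b$ players, where $b\geq2$, and let the real number $H$ be large enough in terms of $b$. One can roll a die with faces $0$ and $y\in A$, whose probabilities are exactly proportional to $H$ and $w_y$, with $O_b(H)$ games in expectation. If all weights in $A$ are at most $2$, the expectation is at most $b+O(\log b)+O_b(1/H)$.
\end{prop}
\begin{proof}
Add to $A$ a player $0$ of weight $w_0=\delta H$, where $\delta\in(0,1]$ is chosen below. Its matches are handicap matches of the pivot. Repeatedly choose two undefeated players uniformly and let them play, until only one player $z$ is left. The matches form a tree $\cT$ on $A\cup\{0\}$ with root $z$, in which each parent has beaten its children. The outcome $(\cT,z)$ has probability
\[
\kappa(\cT,z)\prod_{\text{edges}}\frac{w_{\text{parent}}}{w_{\text{parent}}+w_{\text{child}}}
=\kappa(\cT,z)\,w_z\,\phi(\cT),
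\qquad
\phi(\cT)=\frac{\prod_vw_v^{\deg v-1}}{\prod_{\{u,v\}\in\cT}(w_u+w_v)}.
\]
This is the change of root familiar from the Markov chain tree theorem \citep{anantharam1989}; \citet{fotakis2022} note it for a path on three classes. The factor $\kappa(\cT,z)$ is the number of feasible orders of the matches divided by $\prod_{j=2}^{|A|+1}\binom j2$. It is positive and does not depend on the weights.

Let $\delta$ be the minimum of $\kappa(\cT,z)/\kappa(\cT,0)$ over all trees and roots. If $z=0$, return $0$. Otherwise return $z$ with probability $\delta\kappa(\cT,0)/\kappa(\cT,z)$, and fail with the remaining probability. Faces $0$ and $y$ then have probabilities $HG$ and $w_yG$, where $G=\delta\sum_\cT\kappa(\cT,0)\phi(\cT)$. Make up to two such attempts. If both fail, apply Proposition~\ref{prop:linear} to $A$ and a player of weight $H$.

Assume $\delta H\geq1$. By \eqref{eq:handicap} each match costs at most $H+1$, which gives the first bound. Now let all weights in $A$ be at most $2$. An attempt has at most $b$ matches. On average at most $\sum_{j=2}^{b+1}2/j$ of them involve player $0$, and each of those costs at most $6$ games in expectation. An attempt can fail only if player $0$ loses, which has probability at most $2b/(\delta H)$. So the second attempt and the fallback together add $O_b(1/H)$.
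\end{proof}

\subsection{Exact recovery from a screened pool}\label{sec:lift}

Let $H$ and $c$ be positive integers. Suppose that a pool $\cP$ is partitioned into a set $O$ and blocks $A_1,A_2,\ldots$ of size at most $b$. Suppose also that $O$ contains a set $\Gamma$ of $cH$ ghosts, called the \emph{padding}. To \emph{screen} the blocks, roll the die of Proposition~\ref{prop:block} once for each, and delete the block if the die shows $0$. Block $i$ therefore survives, independently of the others, with probability
\[
\pi_i=w(A_i)/v_i,\qquad v_i=H+w(A_i).
\]
Add $H$ new ghosts to each surviving block, obtaining a set $\bar A_i$ of weight $v_i$. The screened pool $\cQ$ consists of $O$ and these sets. This is inverse probability weighting \citep{horvitz1952}, and
\begin{equation}
\E\,w(\cQ)=w(\cP),\qquad\operatorname{Var}w(\cQ)=H\sum_iw(A_i).
\label{eq:ht}
\end{equation}
The weights are unbiased but their ratios are not, so a draw from $\cQ$ needs a correction.

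We also need to correct a procedure with two draws. For distinct players $\ell$ and $m$, a \emph{replay} on $\cP$ first draws from $\cP$. If the result lies in $\{\ell,m\}$, it returns $m$. Otherwise it returns an independent draw from $\cP\setminus\{m\}$. Replays arise from the following way of drawing from $\cP$:
\begin{equation}
\text{let $\ell$ play $m$; if $\ell$ wins, draw from $\cP\setminus\{m\}$; if $m$ wins, run a replay.}
\label{eq:elim}
\end{equation}
This rule returns $m$ with probability $\frac{w_m}{w_\ell+w_m}\cdot\frac{w_\ell+w_m}{w(\cP)}$, and otherwise returns a draw from $\cP\setminus\{m\}$. So it is exact.

\begin{prop}\label{prop:lift}
In the following statements, the law of the output is averaged over the screening.
\begin{enumerate}
\item[(a)] A draw from $\cQ$ can be converted into an exact draw from $\cP$.
\item[(b)] If $\ell,m\in O\setminus\Gamma$, the draws of a replay on $\cQ$ can be converted into an exact output of a replay on $\cP$.
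\end{enumerate}
Given the screening, either conversion uses $O(b+(|\cP|+|\cQ|)/c)$ games in expectation.
\end{prop}
\begin{proof}
Let $D=w(\cQ)$. Let $D_i$ be the same total without the contribution of block $i$, so that $D_i$ is independent of the survival of that block. Conditioning on this survival gives, for any function $h$,
\begin{equation}
w(A_i)\,\E\frac{h(D)}{D}
=\pi_i\,\E\left[\frac{w(A_i)\,h(D_i+v_i)+H\,h(D_i)+v_i\frac{H}{D_i}\,h(D_i)}{D_i+v_i}\right].
\label{eq:key}
\end{equation}

(a) Let $Y$ be the draw from $\cQ$. Toss a coin with heads probability $c/(c+1)$. On heads, accept $Y$. On tails, accept only if $Y$ lies in some $\bar A_i$ and a fresh draw from $\cQ\setminus\bar A_i$ lies in $\Gamma$. An accepted $Y\in O$ is returned, and an accepted $Y\in\bar A_i$ is replaced by a fresh draw from $A_i$. After a rejection, return a fresh draw from $\cP$.

A player $y\in O$ is drawn and accepted with probability $\frac c{c+1}w_y\E[1/D]$. Acceptance in $\bar A_i$ can happen in three ways: heads with $Y\in A_i$, heads with $Y\in\bar A_i\setminus A_i$, and tails. Their probabilities are $\frac c{c+1}$ times the three terms on the right of \eqref{eq:key} with $h\equiv1$. For the third we use that the fresh draw lies in $\Gamma$ with probability $cH/D_i$. So the accepted outputs have probabilities proportional to the weights on all of $\cP$, which proves exactness. Fresh draws from pools larger than a block occur only on tails, which gives the cost.

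(b) Convert the first draw $Y_1$ by (a), and return $m$ if the result lies in $\{\ell,m\}$. This returns $m$ with the correct probability. If it does not happen and the coin showed tails, return a fresh draw from $\cP\setminus\{m\}$. There remains the event that the coin showed heads and $Y_1\notin\{\ell,m\}$. On this event we must return the players of $\cP\setminus\{m\}$ with probabilities proportional to their weights.

Redefine $D$ and $D_i$ to exclude $m$, and put $h(D)=(D-w_\ell)/(D+w_m)$. This is the probability that $Y_1\notin\{\ell,m\}$, given the screening. Apply the rule of (a) to the second draw $Y_2$, with a new coin and with $m$ removed from both pools, but add one requirement. If $Y_1$ and $Y_2$ lie in the same $\bar A_i$, then the second and third ways of accepting also require a fresh draw from $\cQ\setminus\bar A_i$, with $m$ present, to avoid $\{\ell,m\}$.

A draw from $\cQ$ that is redrawn from $\cQ\setminus\bar A_i$ whenever it falls in $\bar A_i$ is a draw from $\cQ\setminus\bar A_i$. So the three ways of accepting in $\bar A_i$ now carry the factors $h(D_i+v_i)$, $h(D_i)$ and $h(D_i)$. By \eqref{eq:key}, every $y\in\cP\setminus\{m\}$ is returned through acceptance with probability $(\frac c{c+1})^2w_y\E[h(D)/D]$, as required.

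Fresh draws from large pools occur only after tails, or when $Y_2$ is one of the $H$ ghosts added to the block of $Y_1$. The latter event has probability at most $H/D\leq1/c$.
\end{proof}

\subsection{Drawing from a screened pool}\label{sec:race}

A screened pool will have few real classes but up to about $K$ ghosts, so Proposition~\ref{prop:linear} would lose a constant factor. We use a form of the Bernoulli race \citep{dughmi2017} in which one player $\ell$ meets the ghosts on behalf of all the others.

\begin{prop}\label{prop:race}
Let a pool of weight $D$ consist of a set $R$ and $M$ ghosts. Let $\ell\in R$, let $N\leq M$ be a positive integer, and put $\rho_1=w(R)/(Nw_\ell)$ and $\rho_2=M/(Nw_\ell)$. An exact draw can be made with an expected number of games at most
\begin{equation}
M\,\frac{w_\ell}{D}+O\Big(\frac MN+(|R|+N)\big(N+\min(\rho_1,\rho_2)\big)\Big).
\label{eq:race}
\end{equation}
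\end{prop}
\begin{proof}
A round consists of two experiments. The first is a fresh draw from $R$ together with $N$ extra copies of $\ell$, and it succeeds if it lands in $R$. The second is a handicap match between the pivot with multiplier $M$ and $\ell$ with multiplier $N$, and it succeeds if the pivot wins. The odds of success are $\rho_1$ and $\rho_2$. Repeat until exactly one experiment succeeds. Return the drawn player if it is the first, and a uniformly chosen ghost if it is the second. Since $\rho_1:\rho_2=w(R):M$, this is exact.

As $\rho_1\geq1/N$, the expected number of rounds is
\begin{equation}
\frac{(1+\rho_1)(1+\rho_2)}{\rho_1+\rho_2}\leq N+1+\min(\rho_1,\rho_2).
\label{eq:rounds}
\end{equation}
The first experiment costs $O(|R|+N)$ per round. Multiplying the left sides of \eqref{eq:handicap} and \eqref{eq:rounds} shows that the second costs in total
\[
\frac{(M+N)(1+w_\ell)(1+\rho_1)}{D}=\frac{M+N}{D}\Big(w_\ell+\frac{w(R)}N+1+\rho_1\Big).
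\]
Since $M+N\leq2M\leq2D$ and $(M+N)\rho_1/D\leq2\min(\rho_1,\rho_2)$, the bound follows.
\end{proof}

\section{Optimal tournaments}

We now prove the upper bounds of Theorem~\ref{thm:main}. The block size $b$ is fixed and $K\to\infty$. Implicit constants may depend on $b$ and $\beta$, except that those in $O(\log b/b)$ do not depend on $b$. All estimates are uniform in $\bff$. The terms $O(\log b/b)$ become $o(1)$ when $b$ is finally allowed to grow slowly enough with $K$. We set
\[
H=\lceil K^{0.45}\rceil,\qquad c=\lceil K^{0.02}\rceil,\qquad N=\lceil K^{0.3}\rceil,\qquad J=\lceil\log K\rceil .
\]
An event is \emph{overwhelming} if it fails with probability $\exp(-K^{\Omega(1)})$. Given the past, each subroutine below has expected cost polynomial in $K$, with one exception that is treated where it occurs. Failures of overwhelming events therefore add $o(1)$ to the cost.

\subsection{Screening all classes}\label{sec:plain}

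\paragraph{The pivot.} Choose $\lceil K^{1/2}\rceil$ classes uniformly at random. Run a balanced knockout among them, deciding each match by the majority of $2\lceil K^{0.3}\rceil+1$ games, and make the champion the pivot. This takes $O(K^{0.8})$ games. By Hoeffding's inequality, it is overwhelming that no match is won by a class whose score is lower by more than $K^{-0.1}$. It is also overwhelming that the sample contains one of the $K^{0.52}$ heaviest classes. The knockout has $O(\log K)$ rounds, so we may assume that
\begin{equation}
\text{all but at most $K^{0.52}$ classes have weight at most }1+o(1).
\label{eq:pivot}
\end{equation}

\paragraph{The padding.} The initial pool consists of the $K$ classes and $cH$ ghosts. If our draw from it is one of these ghosts, we return a fresh draw from the classes. With probability $1-O(K^{-0.02})$ the sample above misses the $\lceil K^{0.48}\rceil$ heaviest classes, and then the classes have total weight at least $K^{0.48}$. Since $cH=O(K^{0.47})$, the fresh draw adds $o(K)$ to the cost.

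\paragraph{Screening costs.} Suppose that we perform at most $J+1$ screenings on disjoint sets containing $S$ classes in total. In each screening, all blocks but possibly one have size $b$. By \eqref{eq:pivot} and Proposition~\ref{prop:block}, the blocks containing a weight above $2$ cost $O(HK^{0.52})=o(K)$. The other blocks cost $1+O(\log b/b)$ per class, plus $o(K)$ in total.

The survival probabilities sum to at most $(1+o(1))S/H+K^{0.52}$. By Bernstein's inequality, it is overwhelming that in each screening the number of survivors exceeds its conditional mean by at most $K^{0.3}$. So we may assume that
\begin{equation}
\text{$O(K^{0.55})$ screened classes survive, and there are $M\leq S+o(K)$ ghosts.}
\label{eq:sizes}
\end{equation}
All pools then have size $O(K)$, and the conversions of Proposition~\ref{prop:lift} cost $O(JK/c)=o(K)$ altogether.

\begin{prop}\label{prop:plain}
For $\beta=1$ there is an exact tournament with $\E_{\bff}T\leq(1+\max_kp_k+o(1))K$ for all $\bff$.
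\end{prop}
\begin{proof}
Screen all classes at once, and let $R$ be the set of survivors. If $R$ is empty, a uniformly chosen ghost is a draw from the screened pool. Otherwise let $\ell$ be a fresh draw from $R$, and apply Proposition~\ref{prop:race}. Convert the result by Proposition~\ref{prop:lift}(a).

Given $R$, the mean of $\rho_1$ is $|R|/N$. By \eqref{eq:sizes}, the remainder term in \eqref{eq:race} therefore has mean $O(K^{0.85})$. Put $Z=\sum_kw_k$. By \eqref{eq:ht}, $D$ has mean $Z+cH$ and variance $HZ\leq(Z+cH)^2/c$. So $D\geq(1-o(1))Z$ with probability $1-o(1)$, and the main term in \eqref{eq:race} has mean at most $(\max_kp_k+o(1))K$.
\end{proof}

\subsection{The constant $3/2$}\label{sec:threehalves}

When one class dominates, the tournament above plays $K$ games in screening and $K$ more against the ghosts. To do better we stop screening once a strong class appears and let it play one-vs-each. Each of its wins removes a class without creating any ghosts.

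Choose the pivot and add the padding as before. Give each class $k$ an independent uniform time $t_k\in(0,1)$, and divide $(0,1)$ into $J$ equal slices.
\begin{enumerate}
\item Screen the classes one slice at a time, in order. After each slice, every surviving class of that slice plays $\lceil K^{0.4}\rceil$ games against the pivot. If some of them win all these games, the earliest of those becomes the \emph{leader} $\ell$, and we go to step 2. If no slice gives a leader, draw from the final pool as in Proposition~\ref{prop:plain} and go to step 3.
\item The leader plays the unscreened classes once each, in order of time, and every class it beats is deleted. If it beats them all, draw from the remaining pool. If it loses to a class $m$, screen the classes later than $m$ and run a replay for $\ell$ and $m$ on the screened pool. These draws use Proposition~\ref{prop:race} with the leader as $\ell$.
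\item Undo the screenings in reverse order by Proposition~\ref{prop:lift}.
\end{enumerate}

This tournament is exact, by backward induction. Given the history at the start of any slice or of any game of the leader in step 2, the rest of the procedure produces an exact draw from the current pool. For step 2 this follows from \eqref{eq:elim} and Proposition~\ref{prop:lift}(b). For step 1 it follows from Proposition~\ref{prop:lift}(a), because the tests only select between continuations that are all exact.

Each class is either screened once or met once by the leader. The tests cost $O(K^{0.95})$. So everything except the final draws costs $(1+O(\log b/b)+o(1))K$. It remains to show that the final draws cost at most $(1/2+o(1))K$.

A class of weight $w<K^{0.35}$ passes the test with probability $(w/(1+w))^{\lceil K^{0.4}\rceil}$. With it as leader, \eqref{eq:race} is at most $K^{O(1)}(1+1/w)$, which is the exception mentioned earlier. The product of these two quantities is $\exp(-K^{\Omega(1)})$, so such leaders can be ignored. For any other leader $\rho_2=O(K^{0.35})$, and the remainder term in \eqref{eq:race} is $O(K^{0.9})$.

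Let $D$ be the weight of the final pool, excluding $m$ if the leader lost to $m$. Given that pool, the final draws have expected cost at most $MW(D)+o(K)$, where
\begin{equation}
W(D)=
\begin{cases}
\dfrac{w_\ell}{D}&\text{if the leader was unbeaten,}\\[3mm]
\dfrac{w_\ell}{D+w_m}+\dfrac{D-w_\ell}{D+w_m}\cdot\dfrac{w_\ell}{D}&\text{if it lost to $m$.}
\end{cases}
\label{eq:W}
\end{equation}
On $D\geq w_\ell$ we have $0\leq W\leq\min(1,2w_\ell/D)$, and $W$ is $3$-Lipschitz in $\log D$. In particular $MW\leq2w_\ell$. Let $u$ be the right endpoint of the leader's slice. Put $r=1-t_m$ if the leader lost to $m$, and $r=0$ otherwise. It is overwhelming that every interval contains its expected number of times up to $o(K)$. Then \eqref{eq:sizes} gives $M\leq(u+r+o(1))K$.

Call a class \emph{heavy} if its weight is at least $K^{1/2}$, and \emph{light} otherwise. If there is no heavy class, the final draws cost $o(K)$, with or without a leader. Otherwise let $\ell^*$ be the earliest heavy class. If its slice is reached, it is deleted or fails the test with probability at most $(H+\lceil K^{0.4}\rceil)/K^{1/2}=o(1)$. The final draws cost $O(K)$ in that case, so it adds $o(K)$. In all other cases the leader is $\ell^*$ or an earlier class, which is light. Since $MW\leq2w_\ell$, only the case $\ell=\ell^*$ with $w_\ell\geq K^{3/4}$ can add more than $o(K)$.

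Fix the times, and fix the results of the games that $\ell^*$ would play in step 2. These determine the blocks that are screened if $\ell^*$ becomes the leader. Let $D^*\geq w_{\ell^*}\geq K^{3/4}$ be their total weight. By \eqref{eq:ht}, screening these blocks gives a value of $D$ with mean $D^*+cH$ and variance $HD^*$. So $D=(1+o(1))D^*$ outside an event of probability $o(1)$, and we may replace $W(D)$ by $W(D^*)$. The next proposition therefore completes the proof of Theorem~\ref{thm:main}(i).

\begin{prop}\label{prop:half}
Suppose that a heavy class exists. Let $\ell$ be the earliest one, and let $u$ be the right endpoint of its slice. Let $\ell$ play the classes with times after $u$, in order, until it first loses, say to $m$, or has beaten them all. Define $r$ and $W$ as above. Let $D^*$ be the total weight of all classes other than $m$ and those beaten by $\ell$. Then, uniformly in the weights,
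\[
\E\Big[(u+r)\,W(D^*)\,\mathbf 1\{w_\ell\geq K^{3/4}\}\Big]\leq\tfrac12+o(1).
\]
\end{prop}
Appendix~\ref{app:half} contains the proof.

\subsection{Lower temperatures}\label{sec:temp}

Let $\beta>1$, $d=\lceil\beta\rceil$ and $\theta=\beta-d+1\in(0,1]$. A die with probabilities $q_y$ can be turned into one with probabilities proportional to $q_y^\beta$. The method, used by \citet{shao2025}, combines repeated rolls with the factory of \citet{mendo2019}. An attempt rolls $d-1$ times and fails unless all rolls show the same face $y$. It then keeps rolling. If the $j$-th further roll shows $y$, it returns $y$, and if not, it fails with probability $\theta/j$. We have
\[
\sum_{j\geq0}(1-q)^j\prod_{i=1}^j\Big(1-\frac\theta i\Big)=q^{\theta-1}.
\]
So, given $y$, there are $q_y^{\theta-1}$ further rolls on average, and they return $y$ with probability $q_y^\theta$. Repeating attempts until one succeeds gives the required law, and the expected number of rolls is
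\begin{equation}
\frac{d-1+\sum_yq_y^{\beta-1}}{\sum_yq_y^\beta}.
\label{eq:power}
\end{equation}
For a fixed number of faces this is bounded, and it tends to $d$ as the probability of one face tends to $1$.

\paragraph{Exact sampling.} Run the tournament of Proposition~\ref{prop:plain} with the weights $w_k^\beta$, for which \eqref{eq:pivot} still holds. By \eqref{eq:power}, a game with these weights can be simulated with $O(1)$ real games. This is enough for the parts of the tournament that use $o(K)$ games. The two other parts are implemented directly.

To screen a block, apply Proposition~\ref{prop:block} to the original weights with $H^{1/\beta}$ in place of $H$, and raise that die to the power $\beta$. If the block has all weights at most $2$, then $q_0=1-o(1)$, and this takes $d+o(1)$ rolls on average. The other blocks cost $o(K)$ as before. So screening costs $(d+O(\log b/b)+o(1))K$.

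For the handicap match in Proposition~\ref{prop:race}, take the real handicap match with multipliers $M^{1/\beta}$ and $N^{1/\beta}$, and raise it to the power $\beta$. By \eqref{eq:handicap} this costs $O((M/N)^{1/\beta})$. By \eqref{eq:rounds} the mean number of rounds is at most $N+1+|R|/N=O(N)$. The total is $O(K(N/K)^{1-1/\beta})=o(K)$. Hence $C_\beta(K,0)\leq(\lceil\beta\rceil+o(1))K$.

\paragraph{Vanishing error.} We make two changes. First, multiply $H$ by $2^j$, where $j$ is uniform on $\{1,\ldots,\lceil\log\log K\rceil\}$. The tournament remains exact, and the estimates above absorb this logarithmic factor.

Second, in screening, let an attempt return $0$ at once if its first roll shows $0$. The expected number of rolls is still bounded, and it now tends to $1$ as $q_0\to1$. Write $s=\sum_{y\neq0}q_y^\beta$. The survival probability of a block falls from $\pi=s/(s+q_0^\beta)$ to $\pi'=s/(s+q_0)$. So \eqref{eq:sizes} still holds, and the cost is $(1+O(\log b/b)+o(1))K$.

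Since $s+q_0\geq(b+1)^{1-\beta}$, we have
\[
1-\frac{\pi'}{\pi}=\frac{q_0-q_0^\beta}{s+q_0}=O\big(q_0(1-q_0)\big).
\]
For a fixed block $A$, the odds $q_0/(1-q_0)=H^{1/\beta}/w(A)$ form a geometric progression in $j$. So the average of $1-\pi'/\pi$ over $j$ is $O(1/\log\log K)$.

The new screened pool can be obtained from the exact one by deleting each surviving block independently with probability $1-\pi_i'/\pi_i$. Draws from the two pools can be coupled to agree unless the exact draw lands in a deleted block. It lands in $\bar A_i$ with probability at most $2\sum_{k\in A_i}p_k$, because the exact tournament then returns a member of $A_i$ with probability at least $c/(c+1)$. The two conversions agree on heads. So the error is at most $1/(c+1)+O(1/\log\log K)=o(1)$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section{Discussion}

The one-vs-each bound describes the softmax through $K-1$ pairwise comparisons, at the price of an inequality. We have shown that, for arbitrary scores and adaptively chosen pairs, equality costs $(3/2+o(1))K$ comparisons in expectation. One-vs-each play is itself part of the optimal tournament, where it lowers the constant from $2$ to $3/2$.

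These results concern the number of comparisons as $K\to\infty$. The error terms in our construction decay slowly, and we do not propose it for settings where the scores can be read directly. The second-order term of $C_1(K,0)$ remains open. So do the exact order of the approximate cost for $\beta<1$, and the constants for games among more than two classes, which correspond to the hierarchy of bounds in \citet{titsias2016}.

\appendix
\section{Proof of Proposition~\ref{prop:half}}\label{app:half}

Let there be $n\geq1$ heavy classes. The class $\ell$ is uniform among them and independent of $t_\ell$, so
\begin{equation}
\E[u\mid\ell]\leq\frac1{n+1}+\frac1J\leq\frac12+o(1).
\label{eq:Eu}
\end{equation}
Given $\ell$ and $t_\ell$, the other times are independent. They are uniform on $(t_\ell,1)$ for heavy classes and on $(0,1)$ for light ones. Fix $\ell$ with $w_\ell\geq K^{3/4}$, and put
\[
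\lambda_m=\frac{w_m}{w_\ell},\qquad\sigma_m=\frac{\lambda_m}{1+\lambda_m},\qquad\mu=\sum_{m\text{ light}}\lambda_m,\qquad s=1-u,\qquad r_m=1-t_m .
\]
Every light class has $\lambda_m\leq\eta:=K^{-1/4}$.

\paragraph{Fixed times.} For a class $m$ with $t_m>u$, let $Z_m$ be the sum of $\lambda_j$ over the classes with $t_j\notin(u,t_m)$. These are the classes still present when $m$ is called. Put
\[
B_m=\frac1{Z_m}\prod_{j:\,u<t_j<t_m}\frac1{1+\lambda_j},\qquad
\theta_m=1-\frac1{Z_m-\lambda_m}\in[0,1].
\]
The product is the probability that $m$ is called. Define $B_{\rm end}$ in the same way with $1$ in place of $t_m$. The first of these numbers equals $p_\ell$, and the one following $B_m$ equals $B_m(1-\sigma_m\theta_m)$. Hence
\begin{equation}
B_m=p_\ell\prod_{j:\,u<t_j<t_m}(1-\sigma_j\theta_j)\leq p_\ell,
\qquad
B_{\rm end}+\sum_{m:\,t_m>u}\sigma_m\theta_mB_m=p_\ell .
\label{eq:B}
\end{equation}
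If $\ell$ loses to $m$, then $W(D^*)=(1+\theta_m)/Z_m$ by \eqref{eq:W}. Averaging over the games and using \eqref{eq:B},
\begin{align}
\E[(u+r)W(D^*)\mid\text{times}]
&=uB_{\rm end}+\sum_{m:\,t_m>u}\sigma_mB_m(u+r_m)(1+\theta_m)\nonumber\\
&\leq u\,p_\ell+\sum_{m:\,t_m>u}\sigma_mB_m(u+2r_m).
\label{eq:fixed}
\end{align}
We now average the sum over the other times, given $\ell$ and $t_\ell$.

\paragraph{Heavy classes.} Given $t_m>u$, the variable $r_m$ is uniform on $(0,s)$, so $u+2r_m$ has mean $1$. A heavy class $m\neq\ell$ therefore contributes at most $p_\ell\sigma_m$.

\paragraph{Light classes.} We claim that together they contribute at most
\begin{equation}
p_\ell\Big[\frac\mu2+\min(\mu,1)\Big(s-\frac12\Big)\Big]+o(1).
\label{eq:light}
\end{equation}
A light class has $t_m>u$ with probability $s$. The argument just given bounds the total by $p_\ell\mu s$, which proves the claim for $\mu\leq1$.

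Let $\mu>1$ and $\gamma=\mu^2/(2(1+\mu))$. Fix a light class $m$ and its time $t_m=u+t$, where $0<t<s$. Let $\xi\mu$ be the sum of $\lambda_j$ over the light classes with times in $(u,t_m)$. For each such $j$, let $\Lambda_j$ be the part of this sum up to and including $j$. Then $Z_j-\lambda_j\geq1+\mu-\Lambda_j$, so $\theta_j\geq(\mu-\Lambda_j)/(1+\mu)$. Moreover $\sigma_j\geq(1-\eta)\lambda_j$ and
\[
\sum_j\lambda_j(\mu-\Lambda_j)=\xi\mu^2-\frac{\xi^2\mu^2}2-\frac12\sum_j\lambda_j^2\geq\frac{\mu^2}2\,(2\xi-\xi^2-\eta).
\]
By \eqref{eq:B} it follows that $B_m\leq p_\ell\exp\big(-\gamma(2\xi-\xi^2-2\eta)\big)$.

The variable $\xi$ has mean at least $t-\eta$ and variance at most $\eta$. So $\xi\geq t-\eta-\eta^{1/4}$ with probability at least $1-\sqrt\eta$. Put $y=(1+s)t-t^2\leq2t-t^2$. The function $2\xi-\xi^2$ is increasing and $2$-Lipschitz on $[0,1]$, so
\[
\E[B_m\mid\ell,t_\ell,t_m]\leq p_\ell\Big(\min\big\{1,e^{-\gamma(y-6\eta^{1/4})}\big\}+\sqrt\eta\Big).
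\]
We have $dy=(u+2r_m)\,dt$, and $y$ runs from $0$ to $s$. Integrate over $t$ and sum over light $m$, using $\sigma_m\leq\lambda_m$ and $p_\ell\mu\leq1$. The total contribution is at most
\[
p_\ell\,\mu\int_0^se^{-\gamma y}\,dy+7\eta^{1/4}
\ \leq\ p_\ell\,\frac{4\mu(1+\mu)s}{4(1+\mu)+\mu^2s}+7\eta^{1/4},
\]
where we used $1-e^{-x}\leq x/(1+x/2)$. The last fraction is at most $(\mu-1+2s)/2$, because
\begin{align*}
&(\mu-1+2s)\big(4(1+\mu)+\mu^2s\big)-8\mu(1+\mu)s\\
&\qquad=s^2(\mu-2)^2(\mu+1)+s(1-s)\mu^2(\mu-1)+4(1-s)^2(\mu^2-1)\ \geq\ 0 .
\end{align*}
This proves \eqref{eq:light}.

\paragraph{Averaging over the leader.} Given $\ell$ and $t_\ell$, the mean of \eqref{eq:fixed} is at most
\[
p_\ell\Big[\frac{1+\mu}2+\big(1-\min(\mu,1)\big)\Big(u-\frac12\Big)+\sum_{m\neq\ell\text{ heavy}}\sigma_m\Big]+o(1).
\]
By \eqref{eq:Eu}, the middle term has mean at most $o(1)$ given $\ell$. Let $P$ be the total softmax probability of the heavy classes. Then $p_\ell\mu=1-P$, and $p_\ell\sigma_m=p_\ell p_m/(p_\ell+p_m)\leq(p_\ell+p_m)/4$. Given $\ell$, the expectation in the proposition is therefore at most
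\[
\frac{p_\ell}2+\frac{1-P}2+\sum_{m\neq\ell\text{ heavy}}\frac{p_\ell+p_m}4+o(1).
\]
This bound also holds when $w_\ell<K^{3/4}$, since the indicator is then zero. Its average over the $n$ choices of $\ell$ is
\[
\frac P{2n}+\frac{1-P}2+\frac{(n-1)P}{2n}+o(1)=\frac12+o(1).\qquad\square
\]

\end{document}
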